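\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\paradot#1{\vspace{1.3ex plus 0.5ex minus 0.5ex}\noindent{\bf{#1.}}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\let\phi\varphi
\def\eps{\varepsilon}
\def\P{\mathbf{P}}
\def\E{\mathbf{E}}
\def\up{\overline}
\def\low{\underline}
\def\SetN{\mathbb{N}}
\def\C{\mathcal{C}}
\def\Y{\mathcal{Y}}
\def\R{\mathcal{R}}
\def\O{\mathcal{O}}
\def\Z{\mathcal{Z}}
\def\addN{\mathrm{add}(\mathcal{N})}
\def\cofN{\mathrm{cof}(\mathcal{N})}
\def\covM{\mathrm{cov}(\mathcal{M})}
\def\nonNA{\mathrm{non}(\mathcal{NA})}
\def\fb{\mathfrak{b}}
\def\fd{\mathfrak{d}}
\def\fc{\mathfrak{c}}

\begin{document}

\title{\bf Asymptotic Learnability of Reinforcement Problems and the Additivity of Lebesgue Measure}
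\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We study how many reinforcement learning problems one policy can solve when rewards and observations may depend on the whole past. Ryabko and Hutter showed that one policy attains the optimal asymptotic average reward in any countable class of value-stable environments, and that this fails for a class of size continuum. We find the exact threshold: all classes of $\kappa$ value-stable environments are learnable if and only if every union of $\kappa$ Lebesgue null sets is null. At the threshold there is a class in which all optimal values are $1$, yet every policy has lower average reward $0$ in some member. Dually, the number of policies needed to serve all value-stable environments is the cofinality of the null ideal. We also find the thresholds for classes with a common rate of recovery and for the criterion of upper average reward.
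\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{secInt}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

An agent acts in an unknown environment and collects rewards. It knows only a class $\C$ to which the environment belongs. Its policy is \emph{self-optimizing} for $\C$ if, in each member of $\C$, it earns the same long-run average reward as an agent that was told the environment in advance. We call $\C$ \emph{learnable} if such a policy exists.

A class can fail to be learnable because its members punish exploration too severely, or because it has too many members. Ryabko and Hutter \cite{RH06} removed the first obstacle by a condition called \emph{value-stability}: after any $k$ steps, an informed agent can regain the optimal level of reward at a cost of $o(k)$. They proved that every countable class of value-stable environments is learnable. They also gave an unlearnable class of size continuum. We ask about the second obstacle: \emph{what is the least number of value-stable environments that no single policy can learn?}

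\paradot{Learning in large classes}
Countability is the standard hypothesis in reinforcement learning with arbitrary dependence. It is used for the upper average reward in recoverable environments \cite{RH08}, for weakly and strongly asymptotically optimal agents \cite{LH11,CCH19}, and for Thompson sampling \cite{LLOH16}. Results for uncountable classes impose a structure on the class as a whole, such as compactness \cite{SH12}. In passive prediction, learnable classes have been described in terms of countable mixtures \cite{Rya10} and countable unions of online learnable classes \cite{Lu24}. As far as we know, the only bounds available for our question were the obvious consequences of \cite{RH06}, namely $\aleph_1$ and $2^{\aleph_0}$.

Set theory has entered learning theory before. There are statistical problems \cite{BD19} and bandit problems \cite{HY23} whose learnability depends on the size of the continuum. Pestov used Martin's axiom in PAC learning \cite{Pes11}, and related the consistency of a learning rule to real-valued measurable cardinals \cite{Pes20}. Those works concern uncountable spaces of data points or arms, whereas all our alphabets are finite. Closest in spirit to our question is Blass's evasion number \cite{Bla94}, which counts the integer sequences needed to escape every predictor of a certain kind. There the predictor sees the past of the sequence and does not affect it.

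\paradot{What's new}
We prove that the answer is $\addN$, the least number of Lebesgue null sets whose union is not null. Thus the theorem of Ryabko and Hutter extends to a cardinal $\kappa$ exactly when countable additivity of Lebesgue measure does. Under Martin's axiom, ``countable'' can be replaced by ``smaller than the continuum''. Whether it can be replaced by ``of size $\aleph_1$'' is undecidable, even given $2^{\aleph_0}=\aleph_2$.

The policy of \cite{RH06} tests environments against a mixture giving positive weight to each of them. Such a mixture exists only for countable classes, so we use a different policy, which compares only rewards. This also gives a short proof of the original theorem.

The converse needs two constructions. One exploits the number of different optimal behaviours. The other exploits the fact that the rate hidden in $o(k)$ is unknown to the agent. We show that, consistently, the first is not enough. Both use two actions, two rewards and no observations, and both work against randomized agents that know the optimal value.

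The same tools determine how many policies are needed so that every value-stable environment is handled optimally by one of them. We also show that the theorem of \cite{RH08} on upper average reward corresponds in the same way to the Baire category theorem.

\paradot{Contents}
Section~\ref{secNot} fixes notation and states the set-theoretic facts we use. Section~\ref{secSetup} recalls value-stability. Section~\ref{secMain} gives the main theorems, explains them informally, and introduces the environments used in the counterexamples. Section~\ref{secNec} examines which features of the problem the threshold depends on, and Section~\ref{secDisc} lists open questions. The main theorem is proved in Appendix~\ref{appMain}, and the results derived from its proof in Appendix~\ref{appRest}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation \& Definitions}\label{secNot}
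%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We work in ZFC. We write $\SetN=\{1,2,\dots\}$, $\#S$ for the cardinality of $S$, and $\fc=2^{\aleph_0}$. As in \cite{RH06}, $z_{k:n}=z_k\dots z_n$, $z_{<k}=z_{1:k-1}$ and $r_{k..n}=r_k+\dots+r_n$.

\paradot{The agent framework}
The sets $\Y,\R,\O$ of actions, rewards and observations are finite and fixed, with $\#\Y\ge2$ and $\#\R\ge2$. We rescale so that $\{0,1\}\subseteq\R\subseteq[0,1]$. Step $k$ produces a triple $z_k=y_kr_ko_k\in\Z:=\Y\times\R\times\O$, and a \emph{history} is a finite string of triples. An \emph{environment} $\nu$ specifies the probabilities $\nu(r_ko_k|z_{<k}y_k)$.

A \emph{policy} $p$ maps histories to actions. A \emph{probabilistic policy} $\pi$ specifies probabilities $\pi(y_k|z_{<k})$. If we draw an action from $\pi(\cdot|h)$ independently for each history $h$, we get a random deterministic policy, which we say \emph{represents} $\pi$. It generates the same law as $\pi$ in every environment and from every initial history.

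\paradot{Cardinal characteristics}
For $f,g:\SetN\to\SetN$ write $f\le^*g$ if $f(n)\le g(n)$ for all large $n$. We use the following standard cardinals \cite{BJ95,Bla10}.
\begin{itemize}
\item $\addN$ is the least number of null sets whose union is not null.
\item $\cofN$ is the least size of a family of null sets such that every null set is contained in a member of the family.
\item $\fb$ is the least size of a family in $\SetN^\SetN$ with no $\le^*$-upper bound.
\item $\fd$ is the least size of a \emph{dominating} family, that is, one containing a $\le^*$-upper bound for each function.
\item $\covM$ is the least number of closed nowhere dense sets covering the Cantor space.
\item $\nonNA$ is the least size of a set $X\subseteq\{0,1\}^\infty$ such that $X+N$ (coordinatewise modulo $2$) is not null for some null set $N$.
\end{itemize}
All of them are uncountable, and $\addN\le\fb\le\fd\le\cofN\le\fc$.

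A \emph{slalom of width} $W:\SetN\to\SetN$ is a sequence of sets $S(n)\subseteq\SetN$ with $\#S(n)\le W(n)$. It \emph{captures} $x\in\SetN^\SetN$ if $x(n)\in S(n)$ for all large $n$. It captures a family if it captures each member. The following facts hold for every fixed $W$ with $W(n)\to\infty$. See \cite[Sections 3, 4 and 8]{CM23} for proofs in this generality.
\begin{itemize}
\item[(B)] (Bartoszy\'nski \cite{Bar84}.) The least size of a family captured by no slalom of width $W$ is $\addN$. The least number of slaloms of width $W$ such that every $x$ is captured by one of them is $\cofN$.
\item[(P)] (Pawlikowski \cite{Paw85}.) The least size of a family that is bounded pointwise by a single function and captured by no slalom of width $W$ is $\nonNA$. Moreover, $\addN=\min\{\fb,\nonNA\}$.
\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Setup}\label{secSetup}
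%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

When a (probabilistic) policy $p$ acts in $\nu$, let $\up V(\nu,p)$ and $\low V(\nu,p)$ be the upper and lower limits of $\frac1nr_{1..n}$. If both are almost surely equal to the same constant, we denote it by $V(\nu,p)$. An environment is \emph{explorable}, with optimal value $V^*_\nu$, if $V(\nu,p)=V^*_\nu$ for some $p$, and $\up V(\nu,p)\le V^*_\nu$ almost surely for every $p$. A policy $p$ is \emph{self-optimizing} for $\C$ if $V(\nu,p)=V^*_\nu$ for all $\nu\in\C$.

\begin{definition}[value-stable environments \cite{RH06}]\label{def:vs}
An explorable environment $\nu$ is \emph{value-stable} if there are numbers $r^\nu_i\in[0,1]$ and functions $d_\nu,\phi_\nu$ with the following properties. First, $\frac1nr^\nu_{1..n}\to V^*_\nu$. Second, $d_\nu(k,\eps)=o(k)$ and $\sum_n\phi_\nu(n,\eps)<\infty$ for each $\eps>0$. Third, for every history $h=z_{1:k}$ there is a \emph{recovery policy} $p^h_\nu$ which, when used after $h$, satisfies for all $n$ and $\eps$
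\begin{equation}\label{eq:vs}
\P\big(r^\nu_{k+1..k+n}-r_{k+1..k+n}>d_\nu(k,\eps)+n\eps\ \big|\ h\big)\le\phi_\nu(n,\eps).
\end{equation}
\end{definition}

We have shifted the indices of \cite{RH06} by one, which does not change the notion. Our positive results use \eqref{eq:vs} only for histories that can occur in $\nu$. Our counterexamples satisfy it for all histories.

The counterexamples show a strong form of failure. We say that $\nu$ \emph{defeats} a probabilistic policy $\pi$ if $V^*_\nu=1$ and $\low V(\nu,\pi)=0$ almost surely. A class is \emph{strongly unlearnable} if every probabilistic policy is defeated by one of its members.

One division of time is used throughout. \emph{Epoch} $j\ge1$ consists of the steps in $(2^j,2^{j+1}]$. For $1\le m\le j$ it splits into $2^m$ consecutive \emph{$m$-blocks} of length $2^{j-m}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
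\section{Main Results}\label{secMain}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{theorem}[learnability$\Leftrightarrow$additivity of measure]\label{th:main}\
\begin{itemize}
\item[(i)] Every class of fewer than $\addN$ value-stable environments has a self-optimizing policy.
\item[(ii)] There is a strongly unlearnable class of $\addN$ value-stable environments.
\end{itemize}
\end{theorem}

We describe the ideas here and leave the proof to Appendix~\ref{appMain}.

Within one epoch, the recovery policies of an environment form a finite table, which we call a plan. For a class smaller than $\addN$ we can cut the epochs into more and more blocks, so slowly that in every member the cost of recovery becomes negligible compared with a block. By (B) we can also choose a short list of plans for each epoch, such that the plan of every member is on the list from some epoch on. The agent always follows the listed plan that did best in its most recent trial. The correct plan eventually stops having poor blocks, and then every other plan has at most one poor block per epoch. This gives (i).

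For (ii), by (P), it suffices to find one class of size at most $\nonNA$ and another of size at most $\fb$. In the first, the agent is occasionally asked for a long password and has time for only a few attempts. The passwords it may try form a slalom, and (P) applies.

In the second class, a wrong answer to the first password is followed by a request for a second password, and so on. Suppose that the agent always succeeds within $\ell$ attempts, and consider the last password that is requested infinitely often. From some time on the agent never gets it wrong. This forces that password into a countable set determined by the earlier ones. So a supply of only $\aleph_1$ passwords contains, for every agent, $\ell$ of them that it will sometimes get wrong in a row.

Value-stability requires the attempts to become cheaper, so $\ell$ has to grow. An unbounded family of $\fb$ schedules lets it grow slowly enough for any given agent. One difficulty remains. We need suitable passwords for every $\ell$, and there are continuum many sequences of passwords, too many to give each its own environment. Instead, each environment holds a countable set of passwords and draws from it at random.

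\begin{corollary}[independence]\label{cor:ind}
Under Martin's axiom, every class of fewer than $\fc$ value-stable environments is learnable. If ZFC is consistent, then the statement ``every class of $\aleph_1$ value-stable environments is learnable'' is independent of $\mathrm{ZFC}+(\fc=\aleph_2)$.
\end{corollary}
\begin{proof}
Martin's axiom implies $\addN=\fc$ and is consistent with $\fc=\aleph_2$. In the Cohen model, $\addN=\aleph_1$ and $\fc=\aleph_2$. See \cite{BJ95} for these facts.
\end{proof}

Since no single policy serves all value-stable environments, it is natural to ask how many policies do.

\begin{theorem}[number of policies]\label{th:dual}
There is a set of $\cofN$ policies such that every value-stable $\nu$ has $V(\nu,p)=V^*_\nu$ for some $p$ in the set. For any set of fewer than $\cofN$ probabilistic policies, one deterministic value-stable environment defeats them all.
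\end{theorem}

In the Sacks model $\cofN=\aleph_1<\fc$ \cite{BJ95}, so fewer than continuum many policies can suffice.

\paradot{An example: door environments}
We now make the password requests precise. Rewards that must be unlocked by a long run of actions appear in \cite[Proposition~7]{RH06} and in \cite{LH11}. Here the required run may change after each failed attempt.

A \emph{door of order $m$} occupies $m$ consecutive epochs $j,\dots,j+m-1$, where $j\ge m$. It therefore consists of
\[
\ell_m:=m2^m
\]
$m$-blocks. Its \emph{key} is a tuple $(w_1,\dots,w_{\ell_m})$ of elements of $\Y^\infty$. The door is shut at first. It \emph{opens in block $i$} if it is still shut and the actions in its $i$th block form a prefix of $w_i$. The rewards are $0$ up to the end of that block and $1$ in the rest of the door. A door that never opens is \emph{missed}, and all its rewards are $0$.

A \emph{door environment} has a fixed \emph{layout}, which divides the epochs into doors, free epochs and lottery epochs, with only finitely many doors of each order. In a free epoch, and at steps $1$ and $2$, all rewards are $1$. In a lottery epoch $j$ the first $j$ rewards are independent fair bits and the others are $1$. The key of each door is a function of the history before that door. The observations are constant.

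\begin{claim}\label{cl:door}
Every door environment $\nu$ is value-stable, with $V^*_\nu=1$, $r^\nu_i\equiv1$, $\phi_\nu\equiv0$, and $d_\nu$ depending only on the layout. It defeats every probabilistic policy that almost surely misses infinitely many doors.
\end{claim}
\begin{proof}
After a history of length $k$, let the agent play the correct prefix in every door block that has not yet begun. Then in each door it gets zero rewards after step $k$ in at most two blocks. So its loss in epoch $j$ after step $k$ is at most $\lambda_j$, where $\lambda_j=2^{j-m+1}$ inside a door of order $m$, and $\lambda_j=j$ otherwise.

Each order occurs finitely often, so $\lambda_j=o(2^j)$ and $L(t):=\sum_{j:2^j<t}\lambda_j=o(t)$. We have $n-r_{k+1..k+n}\le L(k+n)$ surely. Taking $k=0$ shows that $\nu$ is explorable with $V^*_\nu=1$. Also, \eqref{eq:vs} holds with $\phi_\nu\equiv0$ and
\[
d_\nu(k,\eps):=\sup_{n\ge0}\big(L(k+n)-n\eps\big).
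\]
For each $\eta\in(0,\eps)$ there is a constant $c_\eta$ with $L(t)\le\eta t+c_\eta$ for all $t$. Hence $d_\nu(k,\eps)\le\eta k+c_\eta$, and so $d_\nu(k,\eps)=o(k)$.

Finally, a missed door of order $m$ gives reward $0$ on $(2^j,2^{j+m}]$. The average reward at its end is thus at most $2^{-m}$, and the orders of distinct doors tend to infinity.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Necessity of the Conditions}\label{secNec}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Theorem~\ref{th:main} allows each environment its own rates, allows random rewards, and requires the average reward to converge. We consider these three features in turn.

Call $\C$ \emph{uniformly} value-stable if $d_\nu$ and $\phi_\nu$ can be chosen independently of $\nu\in\C$, with $\frac1nr^\nu_{1..n}\to V^*_\nu$ uniformly in $\nu$.

\begin{proposition}[common rates]\label{prop:unif}
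The least size of an unlearnable uniformly value-stable class is $\nonNA$.
\end{proposition}

Pawlikowski \cite[Theorem~2.4]{Paw85} constructed a model in which $\addN=\aleph_1$ and $\nonNA=\aleph_2$ (see also \cite{CMR24}). In that model some class of $\aleph_1$ value-stable environments is unlearnable, but no class of that size with common rates is. The counterexample in \cite{RH06} consists of deterministic prediction problems, which have common rates. So Theorem~\ref{th:main}(ii) cannot be proved by selecting a subclass of it.

Random rewards are needed for Theorem~\ref{th:main}(ii) at most when $\addN=\aleph_1$.

\begin{proposition}[deterministic environments]\label{prop:det}
There is a strongly unlearnable class of at most $\max\{\addN,\aleph_2\}$ deterministic value-stable environments.
\end{proposition}

Both propositions are proved in Appendix~\ref{appRest}.

For the third feature we recall some definitions from \cite{RH08}. Suppose that there is a constant $\up V^*_\nu$ with $\up V(\nu,p)\le\up V^*_\nu$ almost surely for every $p$. The environment is \emph{recoverable} if, after every history that can occur in it, some policy attains $\up V=\up V^*_\nu$ almost surely. A policy is \emph{upper self-optimizing} for $\C$ if it attains this value almost surely in every $\nu\in\C$. Such a policy exists for every countable class of recoverable environments \cite[Theorem~4]{RH08}.

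\begin{proposition}[upper learnability$\Leftrightarrow$Baire category]\label{prop:upper}
The least size of a class of recoverable environments with no (deterministic) upper self-optimizing policy is $\covM$.
\end{proposition}
\begin{proof}
With the product topology, the policies form a Cantor space. For a recoverable $\nu$ and $s\in\SetN$, let $E_s$ be the event that $\frac1tr_{1..t}>\up V^*_\nu-1/s$ for some $t\ge s$. Let $U_{\nu,s}$ be the set of policies for which $\P(E_s)>1-1/s$ in $\nu$.

This set is open, since the inequality is witnessed within a finite horizon. It is dense, since a policy can be kept for its first $k$ steps and then changed, after each possible history of length $k$, to one attaining $\up V^*_\nu$. If $\#\C<\covM$, some policy therefore lies in $U_{\nu,s}$ for all $\nu\in\C$ and all $s$. The events $E_s$ decrease, so under this policy they all have probability $1$. Hence the policy is upper self-optimizing.

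Conversely, cover $\Y^\infty$ by $\covM$ closed nowhere dense sets $K$. Let $\nu_K$ have constant observations, with $r_t=0$ if $y_{1:t}$ is a prefix of an element of $K$ and $r_t=1$ otherwise. Every action string has an extension that is not such a prefix, so $\nu_K$ is recoverable with value $1$. Given a policy, let $y$ be the sequence of its actions when all rewards are $0$, and choose $K\ni y$. In $\nu_K$ this policy never receives a positive reward.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}\label{secDisc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We have determined how far the countability hypothesis of \cite{RH06} can be weakened if nothing is assumed about the class except its size. The threshold is $\addN$, and it becomes $\nonNA$ when the rates are known. For the upper average reward in recoverable environments it is $\covM$. These equalities are theorems of ZFC. The undecidable statement in Corollary~\ref{cor:ind} concerns all classes of a given size, and we do not claim independence for any single explicitly defined class.

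Two questions remain. For deterministic value-stable environments the threshold equals $\addN$ whenever $\addN\ge\aleph_2$. When $\addN=\aleph_1$ we have shown only that it is $\aleph_1$ or $\aleph_2$. Can the lottery be removed from the proof?

One may also ask only for convergence of the \emph{expected} average reward of a probabilistic policy. Part (i) of Theorem~\ref{th:main} and the proof of Lemma~\ref{lem:slalom} still apply. The second construction does not, because a policy may miss infinitely many doors while missing each one with small probability. We do not know the threshold for this criterion.

\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{th:main}}\label{appMain}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paradot{Rates and plans}
We attach two sequences, $J_\nu$ and $a_\nu$, to each value-stable $\nu$.

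Fix $m$ and put $\eps_m:=1/(2m)$. An $m$-block $(k,k+n]$ of epoch $j$ has $n=2^{j-m}$ and $2^j\le k<k+n\le2^{m+1}n$. So as $j\to\infty$ we have $r^\nu_{k+1..k+n}=nV^*_\nu+o(n)$ and $d_\nu(k,\eps_m)=o(n)$, uniformly over these blocks. We can therefore choose $J_\nu(m)\ge m$ so large that every $m$-block $(k,k+n]$ of every epoch $j\ge J_\nu(m)$ satisfies
\begin{equation}\label{eq:J1}
r^\nu_{k+1..k+n}-d_\nu(k,\eps_m)-n\eps_m\ \ge\ n\,(V^*_\nu-1/m),
\end{equation}
and, since $\phi_\nu(\cdot,\eps_m)$ is summable, also
\begin{equation}\label{eq:J2}
2^m\sum_{j\ge J_\nu(m)}\phi_\nu(2^{j-m},\eps_m)\ \le\ 2^{-m}.
\end{equation}

A \emph{plan} for epoch $j$ is a map $a$ assigning an action to each pair $(k,z_{1:t})$ with $2^j\le k\le t<2^{j+1}$. To \emph{follow} $a$ on a block $(k,k+n]$ means to play $y_{t+1}=a(k,z_{1:t})$ for $k\le t<k+n$. Each epoch has finitely many plans. We number them, so that a sequence of plans is an element of $\SetN^\SetN$. Let $a_\nu(j)$ be the plan
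\[
(k,z_{1:t})\ \mapsto\ p_\nu^{z_{1:k}}(z_{1:t}).
\]
Following it on a block means starting the recovery policy of $\nu$ at the beginning of that block.

\paradot{The policy}
Trying experts for stretches of growing length is a known way to handle reactive environments \cite{FM03}. We use a greedy rule of this kind, with a new list of experts in each epoch.

\begin{lemma}[short lists suffice]\label{lem:list}
Let $1\le m_j\le j$ with $m_j\to\infty$, and let $S_j$ be a nonempty set of at most $m_j$ plans for epoch $j$. There is a policy $p$ with $V(\nu,p)=V^*_\nu$ for every value-stable $\nu$ that satisfies
\begin{equation}\label{eq:fit}
J_\nu(m_j)\le j\quad\text{and}\quad a_\nu(j)\in S_j\qquad\text{for all large }j.
\end{equation}
\end{lemma}
\begin{proof}
The first two actions are arbitrary. At the start of epoch $j$, give each plan in $S_j$ the score $1$. On each $m_j$-block, follow the first plan with the highest score, and then replace its score by the average reward of that block. This defines $p$.

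Suppose \eqref{eq:fit} holds for all $j\ge j_0$. Call a block of an epoch $j\ge j_0$ \emph{poor} if its average reward is below $V^*_\nu-1/m_j$. Call it \emph{faulty} if it is poor and $a_\nu(j)$ was followed on it. The plan is chosen before the block begins. So by \eqref{eq:vs} and \eqref{eq:J1}, a given block of epoch $j$ is faulty with probability at most $\phi_\nu(2^{j-m_j},\eps_{m_j})$. Group the epochs by the value of $m_j$. By \eqref{eq:fit} and \eqref{eq:J2}, the expected number of faulty blocks is at most
\[
\sum_{j\ge j_0}2^{m_j}\phi_\nu(2^{j-m_j},\eps_{m_j})
\ \le\ \sum_{m\ge1}2^m\sum_{j\ge J_\nu(m)}\phi_\nu(2^{j-m},\eps_m)\ \le\ 1.
\]
Hence almost surely all but finitely many epochs contain no faulty block.

In such an epoch the score of $a_\nu(j)$ never falls below $V^*_\nu-1/m_j$. A plan that has had a poor block has a lower score, so it is not followed again in this epoch. The epoch thus has at most $m_j$ poor blocks. On its first $s$ steps, for any $s\le2^j$, the reward falls short of $sV^*_\nu$ by at most
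\[
2^j/m_j+(m_j+1)2^{j-m_j}=o(2^j).
\]
Here the first term accounts for the complete blocks that are not poor, and the second for the poor blocks and one incomplete block. Summing over the epochs gives $r_{1..t}\ge tV^*_\nu-o(t)$ almost surely. Explorability gives $\up V(\nu,p)\le V^*_\nu$.
\end{proof}

\paradot{Proof of part (i)}
Let $\#\C<\addN$. Since $\addN\le\fb$, there is $J$ with $J_\nu\le^*J$ for all $\nu\in\C$. Put
\begin{equation}\label{eq:mj}
m_j:=\max\big(\{1\}\cup\{m\le j:J(m)\le j\}\big).
\end{equation}
Then $m_j\to\infty$, and for each $\nu\in\C$ we have $J_\nu(m_j)\le J(m_j)\le j$ for all large $j$. By (B), one slalom of width $j\mapsto m_j$ captures all $a_\nu$, $\nu\in\C$. Let $S_j$ consist of the plans in its $j$th set, or of one arbitrary plan if there are none. Lemma~\ref{lem:list} gives a self-optimizing policy. \hfill$\Box$

\medskip
For a countable class $\{\nu_1,\nu_2,\dots\}$ no set theory is needed: take $J(m)=\max_{i\le m}J_{\nu_i}(m)$ and $S_j=\{a_{\nu_i}(j):i\le m_j\}$.

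\paradot{The first class}
Given $b:\SetN\to\SetN$, fix epochs $j_n\ge n+b(n)$ with $j_{n+1}\ge j_n+n$. Fix sequences $w_{n,1},\dots,w_{n,b(n)}\in\Y^\infty$ whose prefixes of length $2^{j_n-n}$ are distinct. For $x\in\SetN^\SetN$ with $x\le b$ pointwise, define a deterministic door environment $\mu_{b,x}$ as follows. Its $n$th door has order $n$ and begins with epoch $j_n$, and all entries of the key of this door equal $w_{n,x(n)}$. All other epochs are free. Put
\[
W(n):=n\,\ell_n\prod_{i<n}(\ell_i+1).
\]
Note that $W$ does not depend on $b$.

\begin{lemma}[attempts form a slalom]\label{lem:slalom}
For every $b$ and every probabilistic policy $\pi$ there is a slalom $S_{b,\pi}$ of width $W$ such that $\mu_{b,x}$ defeats $\pi$ whenever $x\le b$ is not captured by $S_{b,\pi}$.
\end{lemma}
\begin{proof}
First fix a deterministic policy $p$. Door $i$ has $\ell_i+1$ possible outcomes: it opens in one of its blocks or is missed. The history before door $n$ is determined by $p$ and the earlier outcomes. So at most $\prod_{i<n}(\ell_i+1)$ such histories arise as $x$ varies.

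From each of these histories, run $p$ through door $n$ with all rewards equal to $0$. Each of the $\ell_n$ blocks spells a prefix of $w_{n,v}$ for at most one $v$. Let $T_p(n)$ be the set of all $v$ obtained in this way. Then $\#T_p(n)\le W(n)/n$, and $p$ opens door $n$ of $\mu_{b,x}$ only if $x(n)\in T_p(n)$.

Now let $p$ be the random policy representing $\pi$, and put
\[
S_{b,\pi}(n):=\{v:\P(v\in T_p(n))\ge1/n\}.
\]
Then $\#S_{b,\pi}(n)\le n\,\E\,\#T_p(n)\le W(n)$. If $x$ is not captured, there are infinitely many $n$ for which door $n$ opens with probability less than $1/n$. So for every $n_0$ the probability that all doors from the $n_0$th on open is zero. Apply Claim~\ref{cl:door}.
\end{proof}

By (P) there are a function $b$ and a family $F$ of $\nonNA$ functions $x\le b$ that no slalom of width $W$ captures. By Lemma~\ref{lem:slalom}, the class
\[
\C_1:=\{\mu_{b,x}:x\in F\}
\]
is strongly unlearnable.

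\paradot{Fresh keys}
Fix a probabilistic policy $\pi$. Let $\tau$ be a key for doors of order $m$, and let $h$ be a history of length $2^j$ with $j\ge m$. Denote by $\P_{h,\tau}$ the law of the continuation of $h$ under $\pi$ when the epochs $j,j+1,\dots$ are filled with consecutive doors of order $m$, all with key $\tau$. This is only an auxiliary process, since the order of its doors does not grow.

The next lemma iterates an argument familiar from infinite games (cf.\ \cite{Gal78}), in which a strategy determines countably many exceptional points, one or a few for each finite position.

\begin{lemma}[fresh keys are missed]\label{lem:fresh}
There is a map $\Phi_\pi$ from finite sequences of elements of $\Y^\infty$ to countable subsets of $\Y^\infty$ with the following property. Suppose that $\tau=(w_1,\dots,w_{\ell_m})$ satisfies
\begin{equation}\label{eq:fresh}
w_i\notin\Phi_\pi(w_1,\dots,w_{i-1})\qquad\text{for all }i.
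\end{equation}
Then for every $h$ as above, $\P_{h,\tau}$-almost surely infinitely many doors are missed.
\end{lemma}
\begin{proof}
Fix $w_1,\dots,w_{i-1}$, an order $m$ with $\ell_m\ge i$, and a history $h$ of length $2^j$ with $j\ge m$. Fill the epochs after $h$ with \emph{modified} doors of order $m$. A modified door tests its first $i-1$ blocks against $w_1,\dots,w_{i-1}$ as usual. If it is still shut after them, it opens in block $i$ whatever the actions are. Let $Q$ be the resulting law under $\pi$.

For $w\in\Y^\infty$, let $A_w$ be the event that infinitely many doors open in block $i$, and that in each of them the actions of block $i$ form a prefix of $w$. The block lengths tend to infinity, so the events $A_w$ are pairwise disjoint. Hence $Q(A_w)>0$ for only countably many $w$. Let $\Phi_\pi(w_1,\dots,w_{i-1})$ be the union of these countable sets over all $m$ and $h$.

Now let $\tau$ satisfy \eqref{eq:fresh}, and suppose that with positive $\P_{h,\tau}$-probability only finitely many doors are missed. On this event there is a largest $i$ such that infinitely many doors open in block $i$. From some door on, every door opens in block $i$ or earlier. There are countably many choices of $i$ and of the history $h'$ before that door. So for some fixed $i$ and $h'$ the event
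\[
E:=\{\text{all doors open in blocks $\le i$, and infinitely many in block $i$}\}
\]
has $\P_{h',\tau}(E)>0$.

Let $Q$ be the law defined above for $w_1,\dots,w_{i-1}$, $m$ and $h'$. Run the same random policy representing $\pi$, from $h'$, against the true doors and against the modified doors. If $E$ holds in the first run, the two runs coincide, by induction on the doors, and $A_{w_i}$ holds in the second. Thus $Q(A_{w_i})>0$. This means $w_i\in\Phi_\pi(w_1,\dots,w_{i-1})$, contradicting \eqref{eq:fresh}.
\end{proof}

Call an infinite sequence $\mathbf w=(w_1,w_2,\dots)$ \emph{fresh for $\pi$} if it satisfies \eqref{eq:fresh}. Its terms can be chosen one after another from any uncountable subset of $\Y^\infty$.

Given a fresh $\mathbf w$, put $\tau_m:=(w_1,\dots,w_{\ell_m})$. There are finitely many histories of each length. So Lemma~\ref{lem:fresh} gives a strictly increasing function $G=G_{\pi,\mathbf w}$ with $G(j)>j$ such that
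\begin{equation}\label{eq:G}
\P_{h,\tau_m}\big(\text{some door ending by step $2^{G(j)}$ is missed}\big)\ \ge\ \tfrac12
\end{equation}
for all $m\le j$ and all histories $h$ of length $2^{j+1}$.

\paradot{Long stages}
We need a standard property of unbounded families (cf.\ \cite[Section~2]{Bla10}). Let $G$ be any strictly increasing function with $G(j)>j$. Put $G^*(n):=G^{2n}(1)$, where the exponent denotes iteration. Then
\begin{equation}\label{eq:gap}
f\not\le^*G^*\quad\Longrightarrow\quad f(n+1)\ge G(f(n))\ \text{ for infinitely many }n.
\end{equation}
Indeed, suppose $f(n+1)<G(f(n))$ for all $n\ge n_0$, and let $c=f(n_0)$. Then $f(n_0)\le G^c(1)$, and by induction $f(n)\le G^{c+n-n_0}(1)$. This is at most $G^*(n)$ for large $n$.

We also use L\'evy's form of the Borel--Cantelli lemma \cite[Theorem~12.15]{Wil91}. If events $E_n$ are adapted to a filtration $(\mathcal F_n)$ and $\sum_n\P(E_n|\mathcal F_{n-1})=\infty$ almost surely, then almost surely infinitely many $E_n$ occur.

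\paradot{The second class}
Fix a $\le^*$-unbounded family $B$ of $\fb$ strictly increasing functions. Fix $X\subseteq\Y^\infty$ of size $\aleph_1$, and write it as an increasing union of countably infinite sets $X_\delta$, $\delta<\omega_1$. Every countable subset of $X$ lies in some $X_\delta$. For each $\delta$ and $m$, enumerate all $\ell_m$-tuples from $X_\delta$ as $\tau^\delta_{m,1},\tau^\delta_{m,2},\dots$

For $\delta<\omega_1$ and $f,g\in B$, define an environment $\nu_{\delta,f,g}$ as follows. \emph{Stage} $n$ consists of the epochs $f(n),\dots,f(n+1)-1$. It has \emph{order} $m$ if $g(m)\le n<g(m+1)$. A stage $n$ of order $m$ has two parts.
\begin{itemize}
\item Its first epoch is a lottery. Let $u$ be the position of the first $1$ among the $f(n)$ random bits, with $u=1$ if there is none.
\item Then come as many consecutive doors of order $m$ as fit into the stage, all with key $\tau^\delta_{m,u}$.
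\end{itemize}
All other epochs are free. We have $m\le g(m)\le n\le f(n)$, so the doors are well defined. Each order is used in finitely many stages, so this is a door environment. Let
\[
\C_2:=\{\nu_{\delta,f,g}:\delta<\omega_1,\ f,g\in B\}.
\]
Then $\#\C_2\le\aleph_1\cdot\fb=\fb$.

\begin{lemma}\label{lem:second}
The class $\C_2$ is strongly unlearnable.
\end{lemma}
\begin{proof}
Given $\pi$, we choose $\delta$, $f$ and $g$, in this order.

Take a sequence $\mathbf w$ of elements of $X$ that is fresh for $\pi$, and let $\tau_m$ and $G$ be as in \eqref{eq:G}. Choose $\delta$ with all $w_i\in X_\delta$. For each $m$ there is then an index $u_m$ with $\tau_m=\tau^\delta_{m,u_m}$.

Choose $f\in B$ with $f\not\le^*G^*$. Call stage $n$ \emph{long} if $f(n+1)\ge G(f(n))$. By \eqref{eq:gap} there are infinitely many long stages.

Hence there is a strictly increasing $H$ with $H(s)>s$ such that, for all $m\le s$, the interval $[s,H(s))$ contains at least $2^{u_m+1}$ indices $n\ge u_m$ of long stages. Choose $g\in B$ with $g\not\le^*H^*$. By \eqref{eq:gap}, $g(m+1)\ge H(g(m))$ for infinitely many $m$. For each such $m$, since $m\le g(m)$, there are at least $2^{u_m+1}$ long stages $n\ge u_m$ of order $m$.

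Run $\pi$ in $\nu_{\delta,f,g}$. Let $\mathcal F_n$ be generated by the history up to the end of stage $n$, and let $E_n$ be the event that a door of stage $n$ is missed. Consider a long stage $n\ge u_m$ of order $m$. Its lottery has $f(n)\ge u_m$ bits, so it yields $u=u_m$ with conditional probability at least $2^{-u_m}$ given $\mathcal F_{n-1}$.

If this happens, let $h$ be the history at the end of the lottery epoch, which has length $2^{f(n)+1}$. Up to the end of the last door of the stage, the continuation of $h$ has law $\P_{h,\tau_m}$. As the stage is long, it contains every door of that auxiliary process that ends by step $2^{G(f(n))}$. So \eqref{eq:G}, with $j=f(n)$, gives
\[
\P(E_n|\mathcal F_{n-1})\ \ge\ 2^{-u_m-1}.
\]
Infinitely many orders $m$ therefore contribute at least $1$ each to $\sum_n\P(E_n|\mathcal F_{n-1})$. By L\'evy's lemma, almost surely infinitely many doors are missed. By Claim~\ref{cl:door}, $\nu_{\delta,f,g}$ defeats $\pi$.
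\end{proof}

\paradot{Proof of part (ii)}
The classes $\C_1$ and $\C_2$ are strongly unlearnable, and their members are value-stable by Claim~\ref{cl:door}. By (P), the smaller of the two has size at most $\min\{\nonNA,\fb\}=\addN$. By part (i) its size is exactly $\addN$. \hfill$\Box$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of Theorem~\ref{th:dual} and Propositions~\ref{prop:unif} and~\ref{prop:det}}\label{appRest}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We first record a version of the second construction without the lottery. Let $\mathbf w$ be a sequence in $\Y^\infty$, let $f$ be strictly increasing, and define the stages from $f$ as before. In the deterministic door environment $\nu_{\mathbf w,f}$, stage $n$ begins with a free epoch. Then come as many consecutive doors of order $n$ as fit into the stage, all with key $(w_1,\dots,w_{\ell_n})$. All other epochs are free.

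\begin{lemma}\label{lem:det}
If $\mathbf w$ is fresh for $\pi$ and $f\not\le^*G^*_{\pi,\mathbf w}$, then $\nu_{\mathbf w,f}$ defeats $\pi$.
\end{lemma}
\begin{proof}
By \eqref{eq:gap} there are infinitely many long stages. By \eqref{eq:G}, with $m=n$ and $j=f(n)$, each long stage contains a missed door with conditional probability at least $\frac12$ given the earlier stages. Apply L\'evy's lemma and Claim~\ref{cl:door}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dual}]
Let $D$ be a dominating family of size $\fd$ that is closed under finite changes. Every function is then bounded pointwise by a member of $D$.

For each $J\in D$ define $(m_j)$ by \eqref{eq:mj}. By (B), choose $\cofN$ slaloms of width $j\mapsto m_j$ such that every sequence is captured by one of them. Each slalom gives a policy by Lemma~\ref{lem:list}. This yields at most $\fd\cdot\cofN=\cofN$ policies. For a value-stable $\nu$, take $J\in D$ with $J_\nu\le J$ and then one of its slaloms that captures $a_\nu$. The corresponding policy satisfies \eqref{eq:fit} for $\nu$.

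Conversely, let $\Pi$ be a set of probabilistic policies with $\#\Pi<\cofN$.

Suppose first that $\#\Pi<\fd$. Every set $\bigcup_{\pi\in\Pi}\Phi_\pi(w_1,\dots,w_{i-1})$ has size less than $\fc$. So there is a sequence $\mathbf w$ that is fresh for all $\pi\in\Pi$. The functions $G^*_{\pi,\mathbf w}$, $\pi\in\Pi$, do not form a dominating family. So some strictly increasing $f$ satisfies $f\not\le^*G^*_{\pi,\mathbf w}$ for all $\pi\in\Pi$. By Lemma~\ref{lem:det}, $\nu_{\mathbf w,f}$ defeats every $\pi\in\Pi$.

Suppose now that $\#\Pi\ge\fd$. There are at most $\#\Pi<\cofN$ slaloms $S_{b,\pi}$ with $b\in D$ and $\pi\in\Pi$, and all have the same width $W$. By (B), some $x$ is captured by none of them. Choose $b\in D$ with $x\le b$. By Lemma~\ref{lem:slalom}, $\mu_{b,x}$ defeats every $\pi\in\Pi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unif}]
If $\C$ is uniformly value-stable, one function $J$ satisfies \eqref{eq:J1} and \eqref{eq:J2} for all $\nu\in\C$. Take $J_\nu=J$ and define $(m_j)$ by \eqref{eq:mj}. The sequences $a_\nu$ are bounded pointwise by the number of plans. So if $\#\C<\nonNA$, then by (P) one slalom of width $j\mapsto m_j$ captures them all, and Lemma~\ref{lem:list} applies.

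On the other hand, the members of $\C_1$ have the same layout. By Claim~\ref{cl:door}, $\C_1$ is uniformly value-stable. It is unlearnable and has size at most $\nonNA$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
The members of $\C_1$ are deterministic. By (P) it therefore suffices to find a strongly unlearnable class of at most $\max\{\fb,\aleph_2\}$ environments $\nu_{\mathbf w,f}$. If $\fc=\aleph_1$, take all of them and apply Lemma~\ref{lem:det}.

Otherwise fix distinct $v_\alpha\in\Y^\infty$ for $\alpha<\omega_2$. We use Shelah's club guessing theorem \cite[Chapter~III]{She94} in the following form. There is a family $\Lambda$ of $\aleph_2$ strictly increasing sequences $\eta:\SetN\to\omega_2$ such that every closed unbounded subset of $\omega_2$ contains the range of some $\eta\in\Lambda$. Put $\mathbf w^\eta:=(v_{\eta(1)},v_{\eta(2)},\dots)$, and take the class of all $\nu_{\mathbf w^\eta,f}$ with $\eta\in\Lambda$ and $f\in B$.

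Given $\pi$, let $C$ be the set of $\gamma<\omega_2$ with the following property: whenever $i\ge0$, $\alpha_1,\dots,\alpha_i<\gamma$ and $v_\beta\in\Phi_\pi(v_{\alpha_1},\dots,v_{\alpha_i})$, we have $\beta<\gamma$. The values of $\Phi_\pi$ are countable and $\omega_2$ is regular, so $C$ is closed and unbounded. Choose $\eta\in\Lambda$ with range in $C$. Applying the definition of $C$ with $\gamma=\eta(i)$, for each $i$, shows that $\mathbf w^\eta$ is fresh for $\pi$. Since $B$ is unbounded, Lemma~\ref{lem:det} gives $f\in B$ such that $\nu_{\mathbf w^\eta,f}$ defeats $\pi$.
\end{proof}

\end{document}
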